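# A Short Convergence Proof for Stochastic Levenberg-Marquardt with Fixed Regularization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the convergence theorem of Hong et al. for the Stochastic Levenberg-Marquardt (SLM) method. The objective is smooth, the stochastic gradients are bounded in mean square, and the sampled Jacobians are bounded. With a regularization parameter proportional to $\sqrt{K+1}$, the expected squared gradient norm, averaged over $K+1$ iterates, is then at most $C/\sqrt{K+1}$. We obtain the original constant $C$, for every batch size, from two inner products with the linear system that defines the step. No matrix inverse is expanded or estimated, and no auxiliary lemma is needed. Our two boundedness assumptions are the ones the original proof uses. The original paper displays weaker first-moment conditions, and we show by example that the bound is false under them.**

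***Index Terms*—Nonlinear least squares, Stochastic Levenberg-Marquardt, Nonconvex optimization, Convergence analysis.**

## I. Introduction

Least-squares problems with many residuals are often solved by examining a random minibatch of them at each iteration. Hong et al. [1] applied this idea to the Levenberg-Marquardt (LM) method [2, 3] and used the resulting SLM algorithm to identify atmospheric turbulence in adaptive optics (see also [4]). Their main theorem gives SLM with fixed regularization the same $\mathcal O(1/\sqrt{K+1})$ rate as stochastic gradient descent (SGD).

The obstacle in the analysis is that one minibatch supplies both the gradient and the Gauss-Newton matrix. The two are dependent, so the expected step need not be a descent direction. In [1] this is handled by solving for the step, expanding the inverse with the Sherman-Morrison-Woodbury formula, and estimating the resulting products of matrices.

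In this paper, we leave the linear system unsolved. One side of it is the stochastic gradient, whose expectation is known. The other side is linear in the step. An inner product with the step bounds the step length, and an inner product with the true gradient gives an inequality that telescopes.

The paper makes three contributions:

- We prove Theorem 1 of [1] in a few lines, with its exact constant and its full range of parameters. We assume smoothness, a second-moment bound on the stochastic gradient and a bound on the sampled Jacobian, all of which the original proof also uses.
- We show that neither bound can be replaced by the first-moment version displayed in [1].
- We show that a pathwise bound on the full Jacobian can replace the bound on the sampled one, at the price of a constant that depends on the data fraction.

Section II sets up the problem and reviews earlier analyses. Section III states the theorem and compares the two proofs. Section IV examines the assumptions, and Section V concludes. The complete proof of the main theorem is Appendix A.

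## II. Problem Statement and Related Work

### Problem Statement

Given a continuously differentiable map $F:\mathbb R^d\to\mathbb R^n$ with Jacobian $\nabla F(x)\in\mathbb R^{n\times d}$, the problem is

$$\min_{x\in\mathbb R^d} f(x):=\frac12\|F(x)\|^2. \tag{1}$$

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $I$ for an identity matrix of the appropriate size.

### A. Analyses of Stochastic Levenberg-Marquardt Methods

The closest work is [1], whose proof is the simplest earlier one we know for this theorem. Analyses of related methods often remove the dependence between the matrix and the gradient. Wang et al. [5] build their quasi-Newton matrix from earlier samples. Ren and Goldfarb [6] prove convergence when the gradient is exact. Korbit and Zanon [7] analyze a variant with two independent minibatches.

The results in [8, 9] allow a shared sample, but assume an alignment condition between the preconditioned direction and the true gradient. Bergou et al. [10] adapt the regularization and require models that are accurate with a prescribed probability. These results concern other algorithms or other hypotheses, and we use none of them.

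### B. Origin of the Ingredients

The outline of smoothness, unbiasedness and a telescoping sum is the classical one for nonconvex SGD [11], and we share it with [1]. Treating the step as a gradient step with a small error is also the idea of [1], and it is an old one; see [12]. Multiplying the LM system by its own solution is a standard device, used for instance in the proof of [6, Lemma 1]. Our contribution is the observation that the unsolved system can replace all the matrix computations of [1]. In Proposition 2 we absorb a correlation term by Young's inequality, as is done for AdaGrad in [13].

## III. Stochastic Levenberg-Marquardt with Fixed Regularization

Fix a batch size $m\in\{1,\dots,n\}$. At iteration $k$, a set of $m$ indices is drawn uniformly and independently of the past. The diagonal matrix $S^k$ has the entry $n/m$ at these indices and zero elsewhere, so that $\mathbb E[S^k\mid x^k]=I$. Following [1], put

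$$f^k=f(x^k),\qquad g^k=\nabla f(x^k),\qquad J^k=S^k\nabla F(x^k),\qquad \tilde g^k=\nabla F(x^k)^\top S^kF(x^k).$$

Since $\nabla f=\nabla F^\top F$, we have $\mathbb E[\tilde g^k\mid x^k]=g^k$. Each random variable below takes finitely many values, so all expectations are finite.

**Remark 1.** Uniform sampling enters the proof of Theorem 1 only through $\mathbb E[\tilde g^k\mid x^k]=g^k$. The proof therefore covers any other unbiased rule with finitely many outcomes.

---

**Algorithm 1** SLM with fixed regularization [1]

**Initialization:** $x^0\in\mathbb R^d$ and $\mu>0$.

**for** $k=0,1,\dots,K$ **do**

Draw $S^k$ and set $x^{k+1}=x^k-s^k$, where $s^k$ solves the positive definite system

$$\tilde g^k=\mu s^k+J^{k\top}J^ks^k. \tag{2}$$

**end for**

---

The analysis rests on four assumptions. The last two are required for $k=0,\dots,K$.

**Assumption 1.** *(Lower bound) For some $f^\star\in\mathbb R$, $f\ge f^\star$ on $\mathbb R^d$.*

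**Assumption 2.** *($\mathcal L$-smoothness) For some $\mathcal L\ge0$ and all $x,y\in\mathbb R^d$,*

$$f(x)\le f(y)+\nabla f(y)^\top(x-y)+\frac{\mathcal L}{2}\|x-y\|^2.$$

**Assumption 3.** *(Stochastic gradient) For some $G>0$, $\mathbb E\big[\|\tilde g^k\|^2\big]\le G^2$.*

**Assumption 4.** *(Sampled Jacobian) For some $\kappa_J>0$, $\|J^k\|\le\kappa_J$ almost surely.*

**Remark 2.** Assumptions 3 and 4 are displayed in [1] as bounds on first moments, but they are not used in that form. The proof of Lemma 4 there needs $\mathbb E[\|\tilde g^k\|^2\mid x^k]\le G^2$, which implies our Assumption 3. Inequality (6) there uses $\|J^k\|\le\kappa_J$ before any expectation is taken, which is our Assumption 4. Thus we assume no more than the original proof does. Proposition 1 shows that the first-moment reading would make the theorem false.

**Theorem 1** ([1, Theorem 1]). *Under Assumptions 1–4, for every integer $K\ge0$ and every $\mu_0>0$, Algorithm 1 with $\mu=\mu_0\sqrt{K+1}$ satisfies*

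$$\frac1{K+1}\sum_{k=0}^K\mathbb E\big[\|\nabla f(x^k)\|^2\big]\le\frac{C}{\sqrt{K+1}}, \tag{3}$$

*where*

$$C:=\mu_0(f^0-f^\star)+\frac{2\kappa_J^2G^2+\mathcal LG^2}{2\mu_0}.$$

*Proof.* Given in Appendix A. □

**Corollary 1.** *In the setting of Theorem 1,*

$$\min_{0\le k\le K}\mathbb E\big[\|\nabla f(x^k)\|^2\big]\le \frac{C}{\sqrt{K+1}}.$$

*Proof.* A minimum is at most an average. □

The proof in [1] passes through four lemmas. The first is unbiasedness, which we keep. Table I shows what becomes of the other three.

Table I: The lemmas of [1] and their replacements.

| Step in [1] | In Appendix A |
|---|---|
| Lemma 2: Sherman-Morrison-Woodbury expansion of $(J^\top J+\mu I)^{-1}$ | Not needed |
| Lemma 3: conditional estimate of a product containing a second inverse, $(JJ^\top/\mu+I)^{-1}$ | That matrix never arises; Cauchy-Schwarz is applied to $(Jg)^\top Js$ |
| Lemma 4: conditional estimate of the step through $\lVert(J^\top J+\mu I)^{-1}\rVert$ | The inequality $\lVert Js\rVert^2\ge0$ |

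The argument also needs neither a conditional moment bound nor the pathwise bound $\|\nabla f(x^k)\|\le G$, both of which are used in [1].

## IV. Role of the Assumptions

This section is not needed for the proof of Theorem 1.

### A. First Moments Are Not Enough

The inequalities displayed with Assumptions 3 and 4 in [1] amount to

$$\mathbb E\big[\|\tilde g^k\|\big]\le G,\qquad \mathbb E\big[\|\nabla F(x^k)\|\big]\le\kappa_J,\qquad \mathbb E\big[\|J^k\|\big]\le\kappa_J. \tag{4}$$

They cannot stand in for either of our two boundedness assumptions, even if the other is retained.

**Proposition 1.** *In each of the following cases, there are an infinitely differentiable $F$ and parameters for which (3) fails:*

*(a) Assumptions 1, 2, 4 and conditions (4) hold;*

*(b) Assumptions 1, 2, 3 and conditions (4) hold, and $\|\nabla F(x)\|\le\kappa_J$ for all $x$.*

*Proof.* Given in Appendix B. □

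### B. A Bound on the Full Jacobian

Case (b) occurs because $S^k$ can enlarge the Jacobian by a factor $n/m$. If $\|\nabla F(x^k)\|\le\kappa_F$ almost surely, then Assumption 4 holds with $\kappa_J^2=(n/m)^2\kappa_F^2$. The same two inner products give a bound with only one factor of $n/m$ in the Jacobian term. This matters at the data fraction $m/n=10^{-3}$ used in [1].

**Proposition 2.** *Suppose that Assumptions 1–3 hold and that, for some $\kappa_F>0$, $\|\nabla F(x^k)\|\le\kappa_F$ almost surely for $k=0,\dots,K$. For $\mu=\mu_0\sqrt{K+1}$ with $\mu_0>0$, inequality (3) holds with $C$ replaced by*

$$C':=2\mu_0(f^0-f^\star)+\Big(\mathcal L+\frac{n\kappa_F^2}{4m}\Big)\frac{G^2}{\mu_0}.$$

*Proof.* Given in Appendix C. □

## V. Conclusion

For a smooth objective, with stochastic gradients bounded in mean square and bounded sampled Jacobians, we derived the convergence bound of [1] from two inner products with the LM system. The constant is unchanged, and the dependence between the matrix and the gradient is handled by Cauchy-Schwarz. Two examples show that first moments do not suffice for this bound. Like the theorem of [1], our results concern fixed regularization and do not cover the adaptive variant used in the astronomy experiments.

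## APPENDIX

### A. Proof for Theorem 1

*Proof.* Fix $k$ and omit it from $g,\tilde g,J,s$. The inner product of (2) with $s$ is

$$s^\top\tilde g=\mu\|s\|^2+\|Js\|^2, \tag{5}$$

so $\|\mu s\|\le\|\tilde g\|$. The inner product of (2) with $g$, followed by Assumption 2 with $x=x^k-s$ and $y=x^k$, gives

$$g^\top\tilde g=\mu\,g^\top s+(Jg)^\top Js\le\mu(f^k-f^{k+1})+\frac{\mu\mathcal L}{2}\|s\|^2+(Jg)^\top Js. \tag{6}$$

Since $\|\mu s\|\le\|\tilde g\|$ and $g=\mathbb E[\tilde g\mid x^k]$, both $\mu s$ and $g$ have mean square at most $G^2$, by Assumption 3 and Jensen's inequality. The last term of (6) is at most $\kappa_J^2\|g\|\|s\|$, so by Cauchy-Schwarz its expectation is at most $\kappa_J^2G^2/\mu$. Hence

$$\mathbb E\big[\|g\|^2\big]=\mathbb E\big[g^\top\tilde g\big]\le\mu\,\mathbb E\big[f^k-f^{k+1}\big]+\frac{\mathcal LG^2+2\kappa_J^2G^2}{2\mu}.$$

Average over $k=0,\dots,K$. The differences sum to at most $f^0-f^\star$, and $\mu=\mu_0\sqrt{K+1}$ gives (3). □

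### B. Proof for Proposition 1

*Proof.* In both examples take $d=m=1$, $n=1000$ and $F_2=\dots=F_n=0$. With probability $1/n$ the first residual is drawn, and then $\tilde g^k=nf'(x^k)$ and $\|J^k\|=n|F_1'(x^k)|$. Otherwise both vanish and the iterate stays in place. In particular,

$$\mathbb E\big[|\tilde g^k|\,\big|\,x^k\big]=|f'(x^k)|,\qquad \mathbb E\big[\|J^k\|\,\big|\,x^k\big]=|F_1'(x^k)|=\|\nabla F(x^k)\|. \tag{7}$$

(a) Let $F_1(x)=n+(\sin x)/n$ and $x^0=0$. Then

$$f(x)=\frac{n^2}{2}+\sin x+\frac{\sin^2x}{2n^2},$$

so $|f'|\le2$ and $|f''|\le2$. Also $\|J^k\|\le1$. By (7), the hypotheses hold with $G=\mathcal L=2$, $\kappa_J=1$ and $f^\star=f^0-1$. For $\mu_0=1$ and $K=399$ we get $C=9$, and the right side of (3) is $0.45$.

For every $k\le K$, the first residual is missed in all of the first $k$ draws with probability at least $1-k/n>0.6$. On that event $x^k=0$ and $f'(x^k)=1$. The left side of (3) therefore exceeds $0.6$.

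(b) Let $F_1(x)=x$ and $x^0=1$, with $\mathcal L=1$ and $f^\star=0$. Drawing the first residual multiplies the iterate by $1-n/(n^2+\mu)$. Thus $0<x^k\le1$ and $\mathbb E[|\tilde g^k|^2]\le n$. By (7), the hypotheses hold with $G=\sqrt n$ and $\kappa_J=1$. For $\mu_0=\sqrt n$ and $K+1=100n$ we get $C=2\sqrt n$, and the right side of (3) is $0.2$.

For every $k\le K$,

$$\mathbb E[f'(x^k)]=\mathbb E[x^k]=\Big(1-\frac1{n^2+\mu}\Big)^k\ge1-\frac{k}{n^2}\ge0.9.$$

By Jensen's inequality, the left side of (3) is at least $0.81$. □

### C. Proof for Proposition 2

*Proof.* Relations (5) and (6), and the bound $\|\mu s\|\le\|\tilde g\|$, do not use Assumption 4. Put $\beta=n\kappa_F^2/m$. Since $(S^k)^2=(n/m)S^k$,

$$\mathbb E\big[\|Jg\|^2\,\big|\,x^k\big]=\frac nm\|\nabla F(x^k)g\|^2\le\beta\|g\|^2.$$

By (5), $\|Js\|^2\le\|s\|\|\tilde g\|-\mu\|s\|^2\le\|\tilde g\|^2/(4\mu)$. Young's inequality then gives

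$$\mathbb E\big[(Jg)^\top Js\big]\le\frac1{2\beta}\mathbb E\big[\|Jg\|^2\big]+\frac\beta2\mathbb E\big[\|Js\|^2\big]\le\frac12\mathbb E\big[\|g\|^2\big]+\frac{\beta G^2}{8\mu}.$$

Take expectations in (6), insert this estimate and rearrange:

$$\mathbb E\big[\|g\|^2\big]\le2\mu\,\mathbb E\big[f^k-f^{k+1}\big]+\Big(\mathcal L+\frac\beta4\Big)\frac{G^2}{\mu}.$$

Averaging over $k$ as in Appendix A yields the bound $C'/\sqrt{K+1}$. □
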